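# Using Semidefinite Relaxation to Tighten the Lagrangian Bound in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a new upper bound on the optimal expected revenue in network revenue management with independent, nonstationary requests. An itinerary uses at most $L$ flight legs and may take any number of seats, up to the capacity, on each of them. The bound is the value of a semidefinite program whose size is polynomial in the numbers of legs, itineraries, time periods and seats, and it never exceeds Topaloglu's Lagrangian bound. As $L$ grows, the new bound is at most $(12+o(1))\,2^L/L$ times the optimal expected revenue. In contrast, we show that the worst-case ratios of the Lagrangian bound and the deterministic linear program are $(1+o(1))\,2^{L-1}$ and $(1+o(1))\,2^L$. Unless P = NP, no polynomial-time bound has a ratio below $2^{L-1}/L$ for any fixed $L\ge 3$, so the new ratio is optimal up to a constant factor. Exponential ratios require very large requests. If no itinerary takes more than $M$ seats on a leg, then all three ratios are $O(L^2\log(2LM))$.

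---

The dynamic program for network revenue management is too large to solve, so policies are usually judged against upper bounds on the optimal expected revenue $V^*$. The classical bound is the value $\zeta^*$ of the deterministic linear program. Topaloglu (2009) obtains a bound $V^{LR}$ by letting each flight leg make its own acceptance decisions and coordinating the legs through Lagrange multipliers. His model allows an itinerary to take several seats on a leg, and his main result, Propositions 2 and 4 in that paper, is that $V^*\le V^{LR}\le\zeta^*$. This result does not say how far $V^{LR}$ can be from $V^*$, or how much closer a tractable bound can come.

We answer both questions in the same model. Our starting point is that the Lagrangian bound only asks the legs to agree on the probability with which each request is accepted. We also ask them to agree on the correlations between their decisions and their inventories. This leads to a semidefinite program whose value $V^{SD}$ satisfies

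$$V^*\le V^{SD}\le V^{LR}\le\zeta^*. \tag{1}$$

Several papers compare bounds with one another. Adelman (2007) improves on $\zeta^*$ by using affine value function approximations. Kunnumkal and Talluri (2016) show that separable piecewise-linear approximations give exactly $V^{LR}$ under unit consumption; see also Vossen and Zhang (2015). Zhang, Samiedaluie and Zhang (2022) and Laumer and Barz (2023) study richer approximations, for which we know of no improved worst-case ratio.

Other papers compare bounds with $V^*$, under restrictions on the requests or the network. When an itinerary takes one seat on each of at most $L$ legs, Ma, Rusmevichientong, Sumida and Topaloglu (2020) prove that $\zeta^*\le(1+L)V^*$. Ma, MacRury and Zhang (2024) show that this is tight when $L$ is a prime power. For requests of up to $M$ seats, the factor of Ma et al. (2020) is of order $LM$. Dütting, Feldman, Kesselheim and Lucier (2020) obtain a factor of $8L$ against the hindsight optimum when no request takes more than half of a leg. Jiang, Ma and Zhang (2022) allow arbitrary sizes on a single leg. Without randomness in the arrivals, a factor $O(L)$ holds for arbitrary sizes (Bansal, Korula, Nagarajan and Srinivasan 2012). We find that the answer becomes exponential in $L$ when arbitrary sizes and random arrivals are both present.

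Our proofs borrow from this literature and from constraint satisfaction. The semidefinite program is a lifting in the spirit of Lovász and Schrijver (1991). Separating large from small requests and thinning a fractional solution follow Bansal et al. (2012). Grouping values geometrically is a standard device, used for example by Göbel et al. (2014). For conjunctions of $L$ Boolean literals, Trevisan (1998) obtains the factor $2^{L-1}$ by linear programming. Charikar, Makarychev and Makarychev (2009) obtain $O(2^L/L)$ by semidefinite programming, and Chan (2016) proves a matching hardness result. Our Gaussian rounding takes its outline from Charikar et al. (2009) and Makarychev and Makarychev (2014). The additional difficulty is that the state of a leg is a random path that responds to the arrivals, rather than a single variable.

Our contributions, for itineraries with at most $L$ legs and arbitrary request sizes, are as follows. 1) We construct $V^{SD}$ and prove (1) for every instance. 2) We show that $V^{SD}/V^*\le 12\cdot2^L/L+O(1.9^L)$. 3) We show that the worst-case values of $V^{LR}/V^*$ and $\zeta^*/V^*$ are $2^{L-1}+O(1.9^L)$ and $2^L+O(1.9^L)$. Thus, for large $L$, Lagrangian relaxation halves the worst-case ratio, and the new bound gains a further factor of order $L$. 4) We prove that achieving a ratio below $2^{L-1}/L$ is NP-hard for each $L\ge3$. 5) We reduce the dependence on the largest request size from linear to logarithmic, at a polynomial cost in $L$.

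Section 1 describes the model and the two existing bounds. Section 2 introduces the semidefinite program. Section 3 bounds the ratios of the existing bounds, and Section 4 does so for the new one. Section 5 treats requests of limited size. Section 6 gives the worst-case instances and the hardness result.

## 1 Problem Formulation

The set of flight legs is $\mathcal L$ and the time periods are $1,\ldots,\tau$. Leg $i$ has a positive integer capacity $c_i$. Itinerary $j$ earns $f_j\ge0$ and takes $a_{ij}\in\{0,\ldots,c_i\}$ seats on leg $i$. In particular, itineraries that can never be accepted have been removed. At most one request arrives in period $t$, and it is for itinerary $j$ with probability $p_{jt}$. Different periods are independent. Each itinerary uses at most $L\ge1$ legs and takes at most $M\ge 1$ seats on each.

We call a pair $k=(j,t)$ with $p_{jt}>0$ a *request*, and let $\mathcal R$ be the set of requests. We write $t_k$, $p_k$, $f_k$ and $a_{ik}$ for the data of request $k$, and define

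$$A_k=\{i:a_{ik}>0\},\qquad s_{ik}=c_i-a_{ik}.$$

Before seeing the arrival in a period, a policy decides which requests of that period are open. It may use the past and independent coin flips. An arriving request is accepted if it is open. Let $O_k$ be the event that $k$ is open, and let $U_{it}$ be the number of seats sold on leg $i$ before period $t$. Feasibility means that

$$O_k\subseteq\{U_{it_k}\le s_{ik}\}\qquad\forall\,k\in\mathcal R \tag{2}$$

for every leg $i$. If $z_k=\mathbb P\{O_k\}$, then the expected revenue is $F(z)=\sum_kp_kf_kz_k$. Its maximum over feasible policies is $V^*$.

The deterministic linear program is $\zeta^*=\max\{F(z):z\in\mathcal P\}$, where

$$\mathcal P=\Big\{z\in[0,1]^{\mathcal R}:\sum_kp_ka_{ik}z_k\le c_i\quad\forall\,i\in\mathcal L\Big\}.$$

A *policy for leg $i$* is one that is required to satisfy (2) only on leg $i$. Let $\mathcal Z_i$ be the set of vectors $z$ generated by such policies. It is a polytope, because there are finitely many deterministic policies. The bound of Topaloglu (2009) is

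$$V^{LR}=\min_\lambda\Big\{\sum_kp_k\Big[f_k-\sum_i\lambda_{ik}\Big]^++\sum_i\max_{z^i\in\mathcal Z_i}\sum_kp_k\lambda_{ik}z^i_k\Big\},$$

where the inner maxima are the values of his single-leg dynamic programs. The expression in braces is the dual function for the constraints $z^i=z$, with $z\in[0,1]^{\mathcal R}$. Linear programming duality therefore gives the known primal form

$$V^{LR}=\max\Big\{F(z):z\in\bigcap_i\mathcal Z_i\Big\}. \tag{3}$$

A policy for leg $i$ sells at most $c_i$ seats on that leg, so $\bigcap_i\mathcal Z_i\subseteq\mathcal P$. This recovers $V^{LR}\le\zeta^*$.

## 2 Semidefinite Relaxation

In this section, we strengthen (3) by representing events as vectors, with inner products playing the role of joint probabilities.

The vector $v_0$ represents the sure event, $v_k$ represents $O_k$, and $w_{its}$ represents $\{U_{it}\le s\}$ for $1\le t\le\tau+1$ and $0\le s\le c_i$. We set $w_{its}=0$ for $s<0$. Let $\mathcal W$ consist of these vectors $u$ and their complements $v_0-u$. We write $u\preceq u'$ for the condition $\langle u,v_0-u'\rangle=0$, which represents inclusion of events. The new bound is

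$$V^{SD}=\max\ \sum_kp_kf_k\langle v_0,v_k\rangle$$

subject to the following constraints, for all legs $i$, requests $k$ and indices in range:

$$\langle v_0,v_0\rangle=1,\qquad\langle u-u'',u'-u''\rangle\ge0\quad\forall\,u,u',u''\in\mathcal W, \tag{4}$$

$$w_{i1s}=w_{itc_i}=v_0,\qquad v_k\preceq w_{it_ks_{ik}},\qquad w_{its}\preceq w_{it's'}\quad\text{if }t'\le t,\ s\le s', \tag{5}$$

$$\langle v_0,w_{its}-w_{i,t+1,s}\rangle=\sum_{\ell:\,t_\ell=t}p_\ell\,\langle v_\ell,w_{its}-w_{it,s-a_{i\ell}}\rangle, \tag{6}$$

$$\langle v_k,w_{its}-w_{i,t+1,s}\rangle\ge p_k\,\langle v_k,w_{its}-w_{it,s-a_{ik}}\rangle\quad\text{if }t=t_k. \tag{7}$$

All constraints are linear in the Gram matrix, whose order is $n=1+|\mathcal R|+(\tau+1)\sum_i(c_i+1)$. As with the single-leg dynamic programs, the size is polynomial in the number of seats.

Since $0\in\mathcal W$, constraint (4) gives $\langle u,u'\rangle\ge0$. It also gives both $\langle u,v_0-u\rangle\ge0$ and $\langle v_0-u,-u\rangle\ge0$, so that $\|u\|^2=\langle v_0,u\rangle$. Expanding $\langle u-u'',(v_0-u')-u''\rangle\ge0$ then shows that

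$$u\preceq u'\quad\Longrightarrow\quad\langle u'',u\rangle\le\langle u'',u'\rangle\qquad\forall\,u''\in\mathcal W. \tag{8}$$

Our first proposition places the new bound between the optimum and the Lagrangian bound.

**Proposition 1** *The inequalities in (1) hold. Moreover, for every solution to (4)–(7) and every leg $i$, there is a policy for leg $i$ such that*

$$\mathbb P\{O_k,\ U_{it_k}\le s\}=\langle v_k,w_{it_ks}\rangle\qquad\forall\,k\in\mathcal R,\ 0\le s\le c_i. \tag{9}$$

**Proof** Given a feasible policy, take the vectors to be the indicators of the events that they represent, with $\langle u,u'\rangle=\mathbb E\{uu'\}$. Constraint (4) holds because $(u-u'')(u'-u'')\ge0$ for binary numbers. Constraint (5) follows from (2) and the monotonicity of sales. We have $U_{it}\le s<U_{i,t+1}$ exactly when some open request $\ell$ arrives in period $t$ and $s-a_{i\ell}<U_{it}\le s$. The arrival is independent of the past and of the opening decisions, so (6) follows. Intersecting with $O_k$ and retaining only the case $\ell=k$ gives (7). Thus $V^*\le V^{SD}$.

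Now fix a solution and a leg $i$, and let $d_{ts}=w_{its}-w_{it,s-1}$. Applying (8) with $u''=v_k$ and with $u''=v_0-v_k$ gives

$$0\le\langle v_k,d_{ts}\rangle\le\langle v_0,d_{ts}\rangle.$$

When $t=t_k$ and $U_{it}=s$, open $k$ with probability $\langle v_k,d_{ts}\rangle/\langle v_0,d_{ts}\rangle$, where $0/0=0$. By (5), the numerators with $s>s_{ik}$ sum to zero, so this is a policy for leg $i$.

The identity $\mathbb P\{U_{it}\le s\}=\langle v_0,w_{its}\rangle$ holds for all $s$ at $t=1$. If it holds at $t$, then the opening rule gives (9) for the requests of period $t$, and (6) gives the identity at $t+1$. This proves (9). Taking $s=c_i$ shows that the vector with components $\langle v_0,v_k\rangle$ lies in $\mathcal Z_i$. Hence $V^{SD}\le V^{LR}$ by (3). $\square$

The improvement can be strict even under unit consumption, for every $L\ge 2$. Consider $L+1$ requests with unit fares, where request $k$ arrives with certainty in period $k$. For each pair of requests, create a leg with one seat that is used by those two requests. Then $V^*=1$. The vector $z\equiv1/2$ is feasible in (3), so $V^{LR}\ge(L+1)/2$.

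If $k<\ell$ share leg $i$, then (7) with $s=0$ gives $\langle v_k,w_{i,k+1,0}\rangle\le0$. Since $v_\ell\preceq w_{i\ell0}\preceq w_{i,k+1,0}$, we obtain $\langle v_k,v_\ell\rangle=0$ from (8). Bessel's inequality and $\|v_k\|^2=\langle v_0,v_k\rangle$ now give $\sum_k\langle v_0,v_k\rangle\le1$. Thus $V^{SD}=V^*$ in this example.

## 3 Guarantees for the Linear and Lagrangian Bounds

In this section, we develop a way to turn fractional solutions into policies and apply it to $\zeta^*$ and $V^{LR}$. We use the error term

$$\Delta_L=L^2(1.89)^L=O(1.9^L).$$

For $y\in[0,1]^{\mathcal R}$, we measure the congestion met by request $k$ through

$$\Gamma_k(y)=\sum_{i\in A_k}\ \sum_{\ell:\,t_\ell<t_k}p_\ell\, y_\ell\,\phi_{i\ell}(s_{ik}),\qquad\text{where }\ \phi_{i\ell}(s)=\min\Big\{1,\frac{a_{i\ell}}{s+1}\Big\}.$$

The next proposition shows that low congestion gives a good policy, and provides a tool for bounding congestion.

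**Proposition 2** *(a) For every $y\in[0,1]^{\mathcal R}$, we have $V^*\ge\sum_kp_kf_ky_k\,[1-\Gamma_k(y)]$.*

*(b) If $\kappa\ge1$ and $\Gamma_k(y)\le\kappa$ whenever $y_k>0$, then $F(y)\le4\kappa V^*$.*

*(c) For every $s\ge0$, every policy for leg $i$ satisfies $\sum_\ell p_\ell\,\mathbb P\{O_\ell,\ U_{it_\ell}\le s\}\,\phi_{i\ell}(s)\le2$.*

**Proof** Mark each request $k$ independently with probability $y_k$, and open it if it is marked and fits. If $k$ does not fit on leg $i$, then the earlier marked arrivals $\ell$ satisfy $\sum_\ell\phi_{i\ell}(s_{ik})\ge1$. By Markov's inequality and a union bound, $k$ fails to fit with probability at most $\Gamma_k(y)$. This event is independent of the mark of $k$, which proves (a). Part (b) follows by applying (a) to $y/(2\kappa)$.

The sum in (c) is the expected total of $\phi_{i\ell}(s)$ over the requests accepted while at most $s$ seats have been sold. On each sample path, all but the last of these requests take at most $s$ seats together, so they contribute at most one. The last one also contributes at most one. $\square$

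We next round solutions to the deterministic linear program. The leading term is proportional to the largest component of the solution, and this feature is used for both of the tighter bounds.

**Proposition 3** *If $y\in\mathcal P$ and $y_k\le\beta$ for all $k$, where $\beta>0$, then*

$$F(y)\le(\beta\,2^L+107\,\Delta_L)\,V^*.$$

*In particular, $\zeta^*\le(2^L+107\,\Delta_L)\,V^*$.*

**Proof** We call $x_k=p_ky_k$ the mass of $k$. Split $A_k$ into $B_k=\{i:a_{ik}>c_i/2\}$ and $S_k=A_k\setminus B_k$. Since $y\in\mathcal P$, we have

$$\sum_{\ell:\,i\in B_\ell}x_\ell\le2\quad\forall\,i\in\mathcal L,\qquad\qquad\sum_\ell x_\ell\,\phi_{i\ell}(s_{ik})\le2\quad\forall\,i\in S_k. \tag{10}$$

We reserve a set $H$ of legs for large requests. Say that $k$ *agrees* with $H$ if $A_k\cap H=B_k$. Call two requests *compatible* if they agree with a common set. If $k$ and $\ell$ are compatible and $i\in B_k\cap A_\ell$, then $i\in B_\ell$. Therefore (10) gives

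$$\sum_{i\in A_k}\ \sum_{\ell\text{ compatible with }k}x_\ell\,\phi_{i\ell}(s_{ik})\le2L. \tag{11}$$

Apply Proposition 2(b) to the restriction of $y$ to the requests that agree with $H$. For any random $H$, this yields

$$\sum_kx_kf_k\,\mathbb P\{k\text{ agrees with }H\}\le8L\,V^*. \tag{12}$$

Let $\delta=2^{-L/12}$ and

$$\mathcal N_k=\{\ell:B_\ell\cap S_k=\emptyset,\ |B_\ell\cap B_k|\ge L/6\}.$$

We divide the requests into three groups and bound the contribution of each to $F(y)$. Note that $(27/4)^{1/3}$ and $2^{11/12}$ are both below $1.89$.

*Group 1: $|B_k|\le L/3$.* Put each leg in $H$ independently with probability $1/3$. Then $k$ agrees with probability at least $(2/3)^L2^{-L/3}=(4/27)^{L/3}$. By (12), this group contributes at most $8\Delta_LV^*$.

*Group 2: $|B_k|>L/3$ and $\mathcal N_k$ has mass at least $\delta$.* Select each $\ell\in\mathcal R$ independently with probability $1-e^{-x_\ell/(2L)}$. Let $H$ be the union of the selected sets $B_\ell$ and an independent, uniformly random subset of $\mathcal L$.

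By (10), with probability at least $1/e$, no selected $B_\ell$ meets $S_k$. Independently of this event, some member of $\mathcal N_k$ is selected with probability at least $1-e^{-\delta/(2L)}\ge\delta/(4L)$. When both events occur, the uniform subset needs to be correct on at most $5L/6$ legs for $k$ to agree with $H$. Thus $k$ agrees with probability at least $2^{-11L/12}/(4eL)$. Since $32e<87$, (12) bounds the contribution of this group by $87\Delta_LV^*$.

*Group 3: all other requests.* Let $H$ be uniformly random, and put $\gamma=3L\delta$ and $\beta'=\beta+2\gamma$. Define $Y_k=2^{|A_k|-L}y_k/\beta'$ if $k$ is in Group 3 and agrees with $H$, and $Y_k=0$ otherwise. In this group, $\mathbb E\{Y_k\}=2^{-L}y_k/\beta'$.

Fix $k$ in the group and condition on its agreement with $H$. The requests in $\mathcal N_k$ contribute at most $L\delta/\beta'$ to $\Gamma_k(Y)$, and incompatible requests contribute nothing. A compatible request $\ell\notin\mathcal N_k$ in Group 3 has $|B_\ell\setminus A_k|>L/6$, so it agrees with conditional probability at most $\delta$. By (11), the conditional expectation of $\Gamma_k(Y)$ is at most $(L\delta+2L\delta)/\beta'=\gamma/\beta'$. Taking expectations in Proposition 2(a), this group contributes at most

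$$2^L\,\frac{(\beta+2\gamma)^2}{\beta+\gamma}\,V^*\le2^L(\beta+4\gamma)\,V^*\le(\beta\,2^L+12\Delta_L)\,V^*.$$

Adding the three contributions completes the proof. $\square$

For the Lagrangian bound, the part of a solution that lies above one half has low congestion. This halves the leading term.

**Proposition 4** *We have $V^{LR}\le(2^{L-1}+115\,\Delta_L)\,V^*$.*

**Proof** Let $z$ be optimal in (3) and put $y_k=[z_k-1/2]^+$. Proposition 3 gives $F(z-y)\le(2^{L-1}+107\Delta_L)V^*$.

Suppose that $y_k>0$ and $i\in A_k$, and take a policy for leg $i$ that generates $z$. If $t_\ell<t_k$, then (2) gives $\mathbb P\{U_{it_\ell}\le s_{ik}\}\ge z_k>1/2$. Hence $\mathbb P\{O_\ell,\ U_{it_\ell}\le s_{ik}\}\ge y_\ell$. Proposition 2(c) now yields $\Gamma_k(y)\le2L$, and Proposition 2(b) yields $F(y)\le8LV^*\le8\Delta_LV^*$. $\square$

## 4 Rounding the Semidefinite Program

In this section, we show that the vectors allow us to replace the threshold $1/2$ in the last proof by $12/L$.

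We use one Gaussian vector to guess whether $U_{it}\le s$, for all $i$, $t$ and $s$. The guesses need not be consistent with any sales path. However, each request checks them along only two lines of the $(t,s)$ grid on each of its legs. Along each line, the noise in the guesses is described by a Brownian motion, whatever the horizon and the capacity. Congestion is controlled at the points where the lines of two requests cross.

We need three classical facts. The first two concern a centered Gaussian vector $g$ and closed convex sets $Q$ and $Q'$ that are symmetric about the origin.

- We have $\mathbb P\{g+x\in Q\}\le\mathbb P\{g\in Q\}$ for every $x$ (Anderson 1955).
- We have $\mathbb P\{g\in Q\cap Q'\}\ge\mathbb P\{g\in Q\}\,\mathbb P\{g\in Q'\}$ (Royen 2014).
- If $W$ is a standard Brownian motion, then $\max_{0\le r\le1}\{2W(r)-W(1)\}$ is distributed as the length of a standard Gaussian vector in $\mathbb R^3$ (Pitman 1975). In particular, it exceeds $3$ with probability less than $0.0293$.

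We can now prove the guarantee for the new bound.

**Proposition 5** *We have*

$$V^{SD}\le\Big(\frac{12\cdot2^L}{L}+1067\,\Delta_L\Big)V^*.$$

**Proof** Take an optimal solution and let $z_k=\langle v_0,v_k\rangle$. By (9), $z\in\bigcap_i\mathcal Z_i\subseteq\mathcal P$. Call $k$ *heavy* if $z_k>12/L$. By Proposition 3, the other requests contribute at most $(12\cdot2^L/L+107\Delta_L)V^*$ to $F(z)$. It remains to bound the contribution of the heavy requests by $960\Delta_LV^*$.

Draw a standard Gaussian vector $g$ and let $G_{its}=\langle g,2w_{its}-v_0\rangle$. A heavy request $k$ *passes* if, for every $i\in A_k$,

$$G_{its_{ik}}>0\qquad\text{for all }t\le t_k, \tag{13}$$

$$G_{it_ks}<0\qquad\text{for all }s\in\{0,\ldots,c_i\}\text{ with }\langle v_k,w_{it_ks}\rangle<z_k/20. \tag{14}$$

Let $Y_k=z_k$ if $k$ is heavy and passes, and $Y_k=0$ otherwise.

We first bound the congestion. Suppose that $k$ and $\ell$ pass, $t_\ell<t_k$ and $i\in A_k\cap A_\ell$. Condition (13) for $k$ gives $G_{it_\ell s_{ik}}>0$. Condition (14) for $\ell$ then forces $z_\ell\le20\langle v_\ell,w_{it_\ell s_{ik}}\rangle$. Using (9) and Proposition 2(c), we obtain $\Gamma_k(Y)\le40L$. Therefore, for every realization of $g$,

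$$F(Y)\le160L\,V^*. \tag{15}$$

We next bound the probability that a heavy request $k$ passes. Write $g=\xi v_k/\sqrt{z_k}+g'$, where $\xi$ is standard normal and $g'$ is the independent component orthogonal to $v_k$. Then

$$G_{its}=\xi\,\frac{2\langle v_k,w_{its}\rangle-z_k}{\sqrt{z_k}}+\langle g',2w_{its}-v_0\rangle.$$

For the indices in (13), we have $\langle v_k,w_{its}\rangle=z_k$ by (5) and (8), so the coefficient of $\xi$ is $\sqrt{z_k}$. For those in (14), the coefficient is less than $-0.9\sqrt{z_k}$.

Let $Q$ be the set of points $x$ such that $|\langle x,2w_{its}-v_0\rangle|\le3.1$ for all indices that occur in (13) and (14). Since $0.9\sqrt{12}>3.11$, request $k$ passes whenever $\xi\ge\sqrt L$ and $g'\in Q$.

The set $Q$ is an intersection of at most $2L$ symmetric convex sets, one for each leg in $A_k$ and each of the two conditions. By (5), the vectors $w_{its}$ that define any one of these sets can be listed as $u_1,\ldots,u_m$, with $u_r\preceq u_{r'}$ for $r\le r'$. Consequently,

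$$\langle u_r,u_{r'}\rangle=\langle u_r,v_0\rangle=\|u_r\|^2\le\|u_{r'}\|^2\le 1\qquad\text{for }r\le r'.$$

Comparing covariances, $(\langle g,u_1\rangle,\ldots,\langle g,u_m\rangle,\langle g,v_0\rangle)$ has the same distribution as $(W(\|u_1\|^2),\ldots,W(\|u_m\|^2),W(1))$. Applying Pitman's result to $W$ and $-W$, each of the sets contains $g$ with probability at least $1-2(0.0293)>0.94$. The inequalities of Anderson and Royen give

$$\mathbb P\{g'\in Q\}\ge\mathbb P\{g\in Q\}\ge(0.94)^{2L}.$$

The normal tail bound $\mathbb P\{\xi\ge r\}\ge re^{-r^2/2}/[\sqrt{2\pi}(1+r^2)]$ gives $\mathbb P\{\xi\ge\sqrt L\}\ge e^{-L/2}/(6\sqrt L)$. Since $(0.94)^2e^{-1/2}>1/1.89$, request $k$ passes with probability at least $(1.89)^{-L}/(6\sqrt L)$. Taking expectations in (15), the heavy requests contribute at most $960L^{3/2}(1.89)^LV^*\le960\Delta_LV^*$. $\square$

The proof is constructive. It splits $F(z)$ into four parts and gives a policy that earns a stated fraction $1/\rho_r$ of part $r$. Choosing policy $r$ with probability proportional to $\rho_r$ earns at least $V^{SD}/\sum_r\rho_r$.

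An exact solution to the semidefinite program is not needed. Let $\epsilon=10^{-6}/(nL)$. In polynomial time, the ellipsoid method finds a matrix $X$ that satisfies the linear constraints, makes $X+\epsilon I$ positive semidefinite, and has objective value at least $(1-\epsilon)V^{SD}$. The proofs of (9) and (15) use only the linear constraints.

For the rounding, use vectors with Gram matrix $X+\epsilon I$. This multiplies the coefficients of $\xi$ by $\sqrt{z_k/(z_k+\epsilon)}\ge1-10^{-6}$ and adds independent $N(0,\epsilon)$ errors to the Brownian values. By Chebyshev's inequality, all of these errors are at most $1/30$ in absolute value with probability at least $0.999$. The constants $3.1$ and $0.94$ leave room for both changes. Thus the objective value of $X$ satisfies Proposition 5, and dividing it by $1-\epsilon$ gives an upper bound on $V^*$.

## 5 Requests of Limited Size

The preceding guarantees do not depend on $M$. The following proposition shows that a ratio exponential in $L$ can occur only when $M$ is doubly exponential in $L$. By (1), it applies to all three bounds.

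**Proposition 6** *We have $\zeta^*\le576\,L^2\log_2(32LM)\,V^*$.*

**Proof** Let $y\in\mathcal P$ be optimal, and ignore requests with zero fare. We keep the notation $x_k$, $B_k$ and $S_k$ from Proposition 3. Let $\mathcal L'=\bigcup_kB_k$. For $i\in\mathcal L'$, the requests that use $i$ have total mass at most $c_i<2M$.

For such a leg, let $\theta_i\ge0$ be the smallest number for which the requests using $i$ with fare above $\theta_i$ have mass at most one. If $\theta_i>0$, then those with fare at least $\theta_i$ have mass above one. Hence $\theta_i\le\sum_{k:\,i\in A_k}x_kf_k$, and $\sum_{i\in\mathcal L'}\theta_i\le L\zeta^*$.

Define the *class* of $k$ as $\lfloor\log_2f_k\rfloor$. Let $\sigma_k$ be the sum, over $i\in B_k$, of the mass of the requests that use $i$ and have the same class as $k$. By (10),

$$\sum_kx_kf_k\sigma_k\le\sum_\ell2x_\ell f_\ell\sum_{i\in A_\ell}\ \sum_{k:\,i\in B_k}x_k\le4L\zeta^*.$$

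Discard the requests with $\sigma_k>16L$, which loses at most $\zeta^*/4$. Also discard those with $f_k\le\theta_i/(8LM)$ for some $i\in A_k\cap\mathcal L'$. This loses at most $\sum_{i\in\mathcal L'}2M\theta_i/(8LM)\le\zeta^*/4$.

Each fare interval $(\theta_i/(8LM),\theta_i]$ meets at most $\nu=\log_2(32LM)$ classes. Activate each class independently with probability $1/(2L\nu)$. Keep a remaining request $k$ if its class is active and no other active class meets the interval of any leg in $B_k$. This happens with probability at least $1/(4L\nu)$. The restriction $Y$ of $y$ to the kept requests thus satisfies $\mathbb E\{F(Y)\}\ge\zeta^*/(8L\nu)$.

If $k$ is kept and $i\in B_k$, then every kept request on $i$ either has fare above $\theta_i$ or has the same class as $k$. Using (10) for the legs in $S_k$, we get $\Gamma_k(Y)\le2|S_k|+|B_k|+\sigma_k\le18L$. Proposition 2(b) gives $F(Y)\le72LV^*$, and we conclude by taking expectations. $\square$

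## 6 Worst-Case Instances

In this section, we show that the guarantees in Sections 3 and 4 are asymptotically sharp, the last one up to a constant factor and assuming P $\ne$ NP. All of the lower bounds come from one construction.

### 6.1 Networks Built from Boolean Formulas

A *formula* consists of $m$ clauses with nonnegative weights $\omega_q$ that sum to one. Clause $q$ is satisfied when all variables in $X_q^+$ are true and all variables in $X_q^-$ are false. These two sets are disjoint and have at most $L$ elements together. We write $\mathrm{val}$ for the largest weight that an assignment satisfies.

A formula is *$K$-layered* if every variable has a level in $\{1,\ldots,K\}$ and every clause has a cut $r_q\in\{0,\ldots,K\}$, such that the levels in $X_q^+$ are at most $r_q$ and the levels in $X_q^-$ exceed $r_q$.

**Proposition 7** *Given a $K$-layered formula and an integer $D>m$, there is an instance with at most $L$ legs per itinerary and capacities at most $mD^{2K}$ such that*

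$$\zeta^*=1,\qquad V^{LR}\ge\frac12\Big(1-\frac mD\Big),\qquad\Big(1-\frac{Lm}D\Big)\mathrm{val}\le V^*\le\mathrm{val}+\sqrt{\frac LD}.$$

*For fixed $K$ and $L$, it can be built in time polynomial in $D$ and the size of the formula.*

**Proof** A variable $b$ of level $h$ receives a group of $n_b=D^{2(K-h)+1}$ legs. Clause $q$ receives a block of $\tau_q=D^{2(K-r_q)}$ consecutive periods, and the blocks appear in nondecreasing order of their cuts. Thus

$$n_b\ge D\tau_q\quad\text{for }b\in X_q^+,\qquad\qquad n_b\le\tau_q/D\quad\text{for }b\in X_q^-. \tag{16}$$

Every leg has capacity $\tau=\sum_q\tau_q$. In each period of block $q$, a request with fare $\omega_q/\tau_q$ arrives. It picks one leg, uniformly and independently, from the group of each variable in the clause. It needs the entire leg for a variable in $X_q^+$, and a single seat for a variable in $X_q^-$. There are at most $mD^{2KL}$ itineraries, which gives the claim about running time.

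On any leg, all single-seat requests precede all full-leg requests. The expected number of single-seat requests is at most $\tau/D$. By (16), the expected number of full-leg requests is at most $m/D$. The expected demand is therefore at most $\tau(1+m)/D\le\tau$, so $z\equiv1$ lies in $\mathcal P$ and $\zeta^*=1$.

For the Lagrangian bound, put $\alpha=(1-m/D)/2$, fix a leg and toss a fair coin. On heads, open each single-seat request with probability $2\alpha$ and close the full-leg requests. The open requests always fit. On tails, close the single-seat requests. Given tails, the leg is empty in period $t$ with some probability $\pi_t\ge1-m/D$. When it is empty, open each full-leg request with probability $2\alpha/\pi_t$. Finally, open each request that does not use the leg with probability $\alpha$. This policy generates $z\equiv\alpha$, so $V^{LR}\ge\alpha$ by (3).

For the lower bound on $V^*$, fix an optimal assignment and accept only the requests of satisfied clauses, whenever they fit. The legs of false variables receive only single-seat requests, and these always fit. The legs of true variables receive only full-leg requests, and each such leg is occupied with probability at most $m/D$. A request of a satisfied clause is therefore accepted with probability at least $1-Lm/D$.

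For the upper bound, fix any feasible policy. Let $T_b$ be the random set of legs in the group of $b$ on which a single-seat request is ever accepted, and let $\mu_b=1-|T_b|/n_b$. An accepted request in block $q$ must pick a leg outside $T_b$ for each $b\in X_q^+$, and a leg inside $T_b$ for each $b\in X_q^-$.

Condition on the history before block $q$. The sets $T_b$ with $b\in X_q^+$ are then known. Fix candidates $T_b'$ for the sets with $b\in X_q^-$. The fraction of the requests in the block that meet the above conditions for these candidates is an average of $\tau_q$ independent Bernoulli variables with mean

$$\prod_{b\in X_q^+}\mu_b\prod_{b\in X_q^-}\frac{|T_b'|}{n_b}.$$

By (16), there are at most $N=2^{L\tau_q/D}$ choices of candidates. Hoeffding's lemma bounds the expected maximum, over these choices, of the excess of the fraction over its mean by $\sqrt{\ln N/(2\tau_q)}\le\sqrt{L/D}$. The realized sets are among the choices, so the expected revenue is at most

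$$\mathbb E\Big\{\sum_q\omega_q\prod_{b\in X_q^+}\mu_b\prod_{b\in X_q^-}(1-\mu_b)\Big\}+\sqrt{L/D}.$$

The sum in braces is the expected weight satisfied when each $b$ is set to true independently with probability $\mu_b$. It is thus at most $\mathrm{val}$. $\square$

### 6.2 Tightness of the Linear and Lagrangian Guarantees

A decision tree gives a layered formula with the smallest possible value.

**Proposition 8** *Over all instances with at most $L$ legs per itinerary and $V^*>0$, we have*

$$2^{L-1}\le\sup\frac{V^{LR}}{V^*}\le2^{L-1}+115\Delta_L,\qquad2^L\le\sup\frac{\zeta^*}{V^*}\le2^L+107\Delta_L.$$

**Proof** The upper bounds are Propositions 3 and 4. For the lower bounds, take a complete binary tree of depth $L$, whose $K=2^L-1$ internal nodes are the variables. Give them levels $1,\ldots,K$ so that each node comes after its left subtree and before its right subtree. Number the leaves $0,\ldots,K$ from left to right.

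For leaf $r$, create a clause of weight $2^{-L}$. It requires an ancestor to be true if the path to the leaf turns right there, and false otherwise. The right turns occur exactly at the ancestors of level at most $r$, so $r$ is a valid cut. Every assignment satisfies exactly one clause, and so $\mathrm{val}=2^{-L}$. Let $D\to\infty$ in Proposition 7. $\square$

These instances have two further consequences. First, taking $D=L4^L$ gives $\zeta^*/V^*\ge2^{L-1}$ with $\log M=O(L2^L)$. Hence the logarithm in Proposition 6 cannot be replaced by a fixed smaller power of it, even if $L^2$ is replaced by another polynomial.

Second, consider a seller with hindsight who accepts every request that meets no other full-leg request on its legs. This is feasible and earns at least $1-Lm/D$ in expectation. The randomized linear program of Talluri and van Ryzin (1999) has a value between the expected hindsight optimum and $\zeta^*$. Both the hindsight bound and the randomized linear program therefore have worst-case ratio $2^L+O(1.9^L)$.

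### 6.3 Hardness of Obtaining a Better Ratio

Chan (2016) proves the following for every fixed $L\ge3$ and $\epsilon>0$. Given Boolean constraints on $L$ variables each, it is NP-hard to distinguish whether the largest satisfiable fraction is at least $1-\epsilon$ or at most $2L/2^L+\epsilon$.

To use this result, we must make a formula layered. We do so by averaging over many scales, an idea that also appears in the construction of acyclic digraphs with small directed cuts by Alon et al. (2007).

**Proposition 9** *Fix $L\ge3$ and $1\le\rho<2^{L-1}/L$. Unless P = NP, no polynomial-time algorithm computes a number in $[V^*,\rho V^*]$ for all instances with at most $L$ legs per itinerary, even if the capacities are written in unary.*

**Proof** Replace each constraint in Chan's instances by one clause for each of its satisfying assignments, and weight all clauses equally. An assignment satisfies exactly one clause for each constraint that it satisfies. It is therefore NP-hard to approximate $\mathrm{val}$ within any factor below $2^{L-1}/L$. A uniformly random assignment shows that $\mathrm{val}\ge2^{-L}$.

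Let $K=2^h$ and make one copy of each variable at each level $1,\ldots,K$. Generate a new clause as follows. Draw an original clause $q$ according to the weights. Independently, draw $d$ uniformly from $\{0,\ldots,h-1\}$, and draw $I$ uniformly from the $2^d$ dyadic intervals of $2^{h-d}$ levels. Let $I'$ and $I''$ be the lower and upper halves of $I$. Replace each variable in $X_q^+$ by a uniformly random copy in $I'$, and each variable in $X_q^-$ by a uniformly random copy in $I''$, all independently. Weighting each outcome by its probability gives a $K$-layered formula. Let $\mathrm{val}'$ be its value.

Giving all copies of a variable the same truth value shows that $\mathrm{val}'\ge\mathrm{val}$. Conversely, fix an assignment to the copies. Let $\mu_b(I)$ be the fraction of true copies of $b$ in $I$, and put

$$\eta_b(I)=|\mu_b(I')-\mu_b(I)|=|\mu_b(I'')-\mu_b(I)|.$$

Along the nested dyadic intervals containing a uniformly random level, $\mu_b$ is a martingale with values in $[0,1]$. Its $h$ squared increments have total expectation at most $1/4$. Hence $\mathbb E\{\eta_b(I)\}\le1/(2\sqrt h)$. The weight satisfied by the assignment is

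$$\mathbb E\Big\{\prod_{b\in X_q^+}\mu_b(I')\prod_{b\in X_q^-}[1-\mu_b(I'')]\Big\}\le\mathbb E\Big\{\prod_{b\in X_q^+}\mu_b(I)\prod_{b\in X_q^-}[1-\mu_b(I)]\Big\}+\frac L{2\sqrt h}.$$

Given $I$, the expectation on the right is the expected weight satisfied by a random assignment to the original variables. Thus $\mathrm{val}'\le\mathrm{val}+L/(2\sqrt h)$.

Now fix $\epsilon>0$. Choose $h$ to be a large constant, and $D$ to be a large constant multiple of the number of new clauses. Both constants depend only on $L$ and $\epsilon$. Since $\mathrm{val}\ge2^{-L}$, Proposition 7 gives an instance with $|V^*-\mathrm{val}|\le\epsilon\,\mathrm{val}$. The instance has polynomial size and polynomial capacities. For small enough $\epsilon$, a number in $[V^*,\rho V^*]$ would yield an approximation of $\mathrm{val}$ within the factor $\rho(1+\epsilon)/(1-\epsilon)<2^{L-1}/L$. $\square$

## 7 Conclusions

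Requiring the flight legs to agree on correlations gives a tractable bound that is never looser than the Lagrangian bound. When request sizes are unrestricted and $L$ grows, the worst-case ratio falls from about $2^L$ for the deterministic linear program, to about $2^{L-1}$ for Lagrangian relaxation, to $O(2^L/L)$ for the new bound. Unless P = NP, the last guarantee is within a factor $24+o(1)$ of the best one available in polynomial time.

The separation between these worst-case ratios is asymptotic in $L$, and our error terms dominate when $L$ is small. Under unit consumption, we have shown that the new bound can be tighter by a factor of $(L+1)/2$, but we do not claim a better worst-case ratio there. We have not tested the bound computationally.
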